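# Weisfeiler and Leman Play the Odds: Random ReLU Tickets Need Doubly Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with ReLU activations can match the Weisfeiler-Leman (WL) test. Recent work on the lottery ticket hypothesis suggests that a wide, randomly pruned initialization already does so. We determine the width at which this happens. For $T$ message-passing layers and graphs of maximum degree $\Delta$, a randomly initialized ReLU network, dense or randomly pruned, matches $T$ rounds of WL at the threshold width $\Delta^{\Theta((3/2)^T)}$. For graphs with $n$ nodes the threshold is $2^{2^{\Theta(n)}}$. The lower bound holds in exact arithmetic, for a dataset of two graphs with two node labels. In contrast, a random network contains an untrained subnetwork that matches WL at width $\Delta^{\Theta(T)}$, and at polynomial width for graphs with $n$ nodes. Choosing the pruning mask therefore gives a doubly exponential advantage over drawing it at random or not pruning. We also show that noisy training with bounded weights fails on the same two graphs for exponentially many steps.

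## 1 Introduction

The expressivity of a message-passing GNN is usually measured against the 1-dimensional WL test. No such network separates more graphs than WL, and the Graph Isomorphism Network (GIN) attains this limit for suitable weights (Xu et al., 2019; Morris et al., 2019). In practice, weights start out random. It therefore matters whether typical weights attain the limit too.

The lottery ticket hypothesis (Frankle & Carbin, 2019) asks when a sparse subnetwork of a random initialization can replace the full model. Kummer et al. (2025) connected the two subjects through their Strong Expressive Lottery Ticket Hypothesis: a sufficiently overparameterized GNN has sparse subnetworks with the power of WL. In their experiments, expressivity before training predicts final accuracy, and training seldom restores expressivity that was missing at the start.

Their analysis assumes an injective activation. It shows that randomly pruned layers stay injective on a dataset once the width is logarithmic in its size. Their experiments use ReLU. For ReLU, two basic questions remained open. How wide must a network be for a random ticket to match WL? How much is gained by choosing the ticket? We answer both, up to constant factors in the exponent.

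### 1.1 Related Work

Grohe (2021) asked how large a GNN must be to match WL. For designed weights, Aamand et al. (2022) give randomized ReLU constructions with polylogarithmic size per layer, which succeed on a given graph with high probability. They also prove logarithmic lower bounds. Khalife & Basu (2023) show that networks of fixed size and depth with piecewise polynomial activations fail on some trees. Amir et al. (2023) observe that local linearity prevents sums of ReLU features from being injective. They and Bravo et al. (2024) prove that generic weights and width one suffice for analytic non-polynomial activations in exact arithmetic.

The closest work is by Davidson & Dym (2025). They prove that one random sum-of-ReLU layer has lower Hölder exponent $3/2$ in expectation. For depth $K$, they use trees with arbitrarily close real features to show that the exponent is at least $1+(K+1)/2$ for ReLU and at least $2^{K+1}$ for smooth activations. They leave a positive guarantee for deep ReLU networks open, and conjecture that poor separation at initialization is hard to overcome by training. The one-layer exponent $3/2$ is theirs. We show that it compounds multiplicatively with depth, on discretely labeled graphs of size linear in the depth, and that it determines the required width.

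Our graphs use the parity gadget of Cai et al. (1992). Berkholz et al. (2017) use this gadget as an AND gate for color refinement, and Nerem et al. (2026) use it for lower bounds on random node features.

Strong lottery tickets were established by Malach et al. (2020) and Pensia et al. (2020), and for equivariant networks by Ferbach et al. (2023). Our ticket construction combines hashing in the manner of Aamand et al. with the use of many copies of each neuron, as in Burkholz (2022). Kummer et al. (2026) extend expressive tickets to relational and temporal graphs, again for injective activations.

### 1.2 Contribution

Our main result is the first row of the following table, with both its lower and its upper bound.

| Width needed to match WL | Degree at most $\Delta$, depth $T$ | At most $n$ nodes, depth $n$ |
|---|---|---|
| Dense or randomly pruned initialization | $\Delta^{\Theta((3/2)^T)}$ | $2^{2^{\Theta(n)}}$ |
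| Best subnetwork of a random initialization | $\Delta^{\Theta(T)}$ | $n^{O(1)}$ |

The second row shows that pruning can create expressivity that the dense network lacks. We also prove two results for weights that are bounded but otherwise arbitrary. One concerns noisy training and the other smooth activations.

## 2 Preliminaries

Graphs are finite and simple, with node labels in $[a]=\{1,\dots,a\}$ for a fixed $a\ge2$. We write $\mathcal G_\Delta$ for the class of graphs with maximum degree at most $\Delta$.

**The Weisfeiler-Leman algorithm.** The color $c^{(0)}(v)$ is the label of $v$. The color $c^{(t)}(v)$ is the pair consisting of $c^{(t-1)}(v)$ and the multiset of colors $c^{(t-1)}(u)$ over the neighbors $u\in N(v)$. WL *separates* two graphs in $T$ rounds if their multisets of colors $c^{(T)}$ differ.

**ReLU graph networks.** For a function $f$ on the nodes, let
$$(Af)(v)=\tfrac32 f(v)+\sum_{u\in N(v)}f(u).$$
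This is GIN aggregation with $\epsilon=1/2$. A *network* of depth $L$ and width $m$ starts from the one-hot labels $h^{(0)}$ and computes
$$h^{(t)}_v=\mathrm{MLP}^{(t)}\big((Ah^{(t-1)})(v)\big),\qquad t=1,\dots,L.$$
We call step $t$ a *round*. Each MLP consists of a fixed number $q\ge2$ of layers $x\mapsto\sigma(Wx+b)$. Each layer has $m$ units, and $\sigma(z)=\max(z,0)$. Every vector computed at $v$ in round $t$ is a function of $c^{(t)}(v)$.

**Random networks and tickets.** Fix a pruning rate $\rho\in[0,1)$ and symmetric sub-Gaussian distributions $\mu$ and $\nu$. We assume that both have bounded densities that are at least $\beta$ on $[-\beta,\beta]$, for some $\beta\in(0,1]$.

In a *random network*, all parameters are independent and the biases have law $\nu$. A weight in a layer of input dimension $d$ equals $M\xi/\sqrt d$, where $\xi\sim\mu$ and the independent mask bit $M$ is zero with probability $\rho$. This covers Gaussian and uniform variance scaling with any gain. The network is *dense* if $\rho=0$. A *ticket* is obtained by setting some weights to zero and leaving all other parameters unchanged.

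The positive constants $c,C,\Delta_0$ depend only on $a,q,\rho,\mu,\nu$. The values of $c$ and $C$ may change from line to line.

## 3 The Odds of Drawing an Expressive Ticket

**Definition 3.1.** A network of depth $T$ is *expressive* on a class of graphs if $c^{(T)}(u)\ne c^{(T)}(v)$ implies $h^{(T)}_u\ne h^{(T)}_v$, for all nodes $u,v$ of any two graphs in the class. A network *confuses* two graphs on the same node set if every node has the same embedding in both graphs in every round.

No readout or classifier can tell two confused graphs apart. Appendix A contains all proofs.

### 3.1 Random Tickets

**Theorem 3.2 (Width threshold).** Let $\Delta\ge\Delta_0$ and $T\ge4$. Consider a random network of depth $T$ and width $m$.

(a) If $m\le\Delta^{c(3/2)^T}$, it is expressive on $\mathcal G_\Delta$ with probability at most $\Delta^{-c}$.

(b) If $m\ge\Delta^{C(3/2)^T}$, it is expressive on $\mathcal G_\Delta$ with probability at least $1-1/m$.

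Part (b) holds simultaneously for graphs of all sizes. The obstruction behind part (a) is a fixed pair of small graphs, and it persists when the network has many more rounds than WL needs.

**Theorem 3.3 (Two hard graphs).** Let $\Delta\ge\Delta_0$ and $T\ge4$. There are connected graphs $G,H\in\mathcal G_\Delta$, with two labels and $n=T\Delta$ nodes, that WL separates in $T$ rounds and that have the following property. A random network of any depth $L$ and any width $m$ confuses $G$ and $H$, except with probability at most
$$\Delta^{-c}+m\,\Delta^{-c(3/2)^T}+CnLe^{-cm}.$$
Outside this exceptional event, all networks with sufficiently close parameters also confuse them.

Thus, if $G$ and $H$ belong to different classes, exchanging their classes changes neither the loss nor its gradient at initialization.

The mechanism is as follows. Each gadget in our graphs passes on only a second difference of four feature vectors. If these vectors have relative distance $\delta$, about a $\delta$ fraction of the ReLU units have their kink between them. Each such unit contributes about $\delta$, and the other units contribute nothing. The second difference therefore has relative size about $\delta^{3/2}$, and this becomes the distance at the next gadget. Once the distance falls below $1/m$, typically no unit has its kink in the right place, and the signal is exactly zero.

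Random ReLU layers are injective on a finite set at logarithmic width (Appendix A.4, Step 2). The information is lost in the sums between the layers. Indeed, with the injective identity activation, every network confuses $G$ and $H$ (Lemma A.2).

### 3.2 Chosen Tickets

**Theorem 3.4 (Expressive tickets).**

(a) Let $n\ge2$ and $m\ge(nT)^C$. With probability at least $1-1/m$, a dense random network of depth $T$ and width $m$ has a ticket that is expressive on all graphs with at most $n$ nodes. The ticket keeps at most $(nT)^Cm$ weights per layer. Final embeddings of different colors differ by at least $\beta/2$ in some coordinate.

(b) Let $\Delta\ge13$ and $T\ge4$. If $m\ge\Delta^{CT}$, then with probability at least $1-1/m$ such a network has a ticket that is expressive on $\mathcal G_\Delta$. If $m\le(\Delta-1)^{T-3}/(3q)$, no network of depth $T$ is expressive on $\mathcal G_\Delta$, whatever its real parameters are.

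On $\mathcal G_\Delta$, choosing only the mask is thus as good as choosing all the weights, up to a polynomial in the width. The comparison with random masks is very different.

**Corollary 3.5 (Doubly exponential gap).** Let $n$ be large. Consider networks of depth $n$ on the graphs with at most $n$ nodes. For every width
$$n^C\le m\le 2^{2^{cn}},$$
a random network, dense or randomly pruned, fails to be expressive with probability at least $0.99$. Yet a dense random network has an expressive ticket with probability at least $0.99$. For $m\ge2^{2^n}$, the random network is itself expressive with probability at least $0.99$.

### 3.3 Training and Smooth Activations

The same two graphs remain hard away from the initialization. Call a network *$B$-bounded*, for $B\ge1$, if it aggregates with $A/\Delta$ in place of $A$ and all its weight matrices have spectral norm at most $B$. Its depth and its biases are unrestricted.

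**Theorem 3.6 (Beyond initialization).** Let $G,H$ be the graphs of Theorem 3.3.

(a) Let $\Delta\ge20B^q$. Suppose an arbitrary training algorithm produces $N$ successive $B$-bounded ReLU networks of width $m$, and ends each step by adding fresh independent $\mathcal N(0,s^2)$ noise to every bias. Then all $N$ networks confuse $G$ and $H$, except with probability at most
$$\frac{2qNm}{s}\Big(\frac{10B^q}{\Delta}\Big)^{T-2}.$$

(b) Replace ReLU by a twice differentiable activation with $|\sigma'|,|\sigma''|\le1$. There are a constant $\Lambda=\Lambda(B,q)$ and nodes $u,v$ of $G$ with different colors $c^{(T)}$ such that, if $\Delta\ge30\Lambda$, every $B$-bounded network satisfies
$$\|h^{(t)}_u-h^{(t)}_v\|_2\le\Lambda\,(30/\Delta)^{2^{T-2}}\quad\text{for all }t.$$

For fixed $B$ and $\Delta$, part (a) permits exponentially many steps, exponential width and exponentially small noise, all measured in $n$. It gives a rigorous setting for the observation of Kummer et al. (2025) that training rarely gains expressivity.

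Part (b) is a discrete, linear-size counterpart of the smooth example of Davidson & Dym (2025). The gap it describes lies below the resolution of every fixed-point format with $2^{o(n)}$ bits.

### 3.4 Generality and Limitations

The proof that $G$ and $H$ are confused needs only that the biases are independent and symmetric. It does not use the lower bound on the density of $\mu$. It therefore also covers zero biases, biases scaled by the fan-in, and magnitude pruning with a fixed threshold on $|\xi|$. The weight $3/2$ in $A$ can be replaced there by any value in $[1,2]$.

Our results concern the worst case, so they are compatible with untrained GNNs separating most benchmark graphs. We have not optimized $\Delta_0$, and we do not treat normalization layers. The bound for training is singly exponential and requires noise and bounded weights. We do not prove a corresponding statement for noise-free gradient descent.

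**Implications for practitioners and future research.** A pruning criterion should check distinctness after aggregation, since injectivity of the individual layers does not certify expressivity. Widening a network is a very inefficient way to repair lost expressivity, whereas a mask that depends on the weights can repair it without any data. It remains open whether common score-based pruning methods find such masks.

## 4 Conclusion

A random ReLU GNN reaches the power of $T$ rounds of WL at width $\Delta^{\Theta((3/2)^T)}$. Random pruning at a fixed rate changes at most the constant in the exponent. The same initialization contains an expressive subnetwork at width $\Delta^{\Theta(T)}$. Between these thresholds, the best ticket is strictly more expressive than the network from which it was pruned.

## A Proofs

### A.1 Basic Tools

For $x\in\mathbb R^d$, write $|x|=\|x\|_2/\sqrt d$. Let $w\in\mathbb R^d$ be a row of a random weight matrix, with mask vector $M$. The variable $w\cdot x$ is symmetric and has variance $\alpha^2|x|^2$, where $\alpha^2=(1-\rho)\mathbb E\xi^2$. We use four standard facts.

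**(P1)** The variable $w\cdot x$ has sub-Gaussian norm at most $C|x|$. This also holds conditionally on $M$.

**(P2)** $\Pr(w\cdot x\ge c|x|)\ge c$. This follows from (P1), the Paley-Zygmund inequality and symmetry.

**(P3)** Conditionally on $M$, the density of $w\cdot x$ is at most $C/|M\odot x|$. Indeed, if independent variables have densities at most $D$, then any linear combination whose coefficient vector has Euclidean norm one has density at most $\sqrt2D$ (Rudelson & Vershynin, 2015).

**(P4)** For $x\neq0$, the distribution functions of $w\cdot x$ and $\mathcal N(0,\alpha^2|x|^2)$ differ by at most $C\|x\|_\infty/(\sqrt d\,|x|)$. This is the Berry-Esseen theorem.

We also need one property of $A$. Let $u,v$ be nodes of degree at most $\Delta$ with $c^{(t+1)}(u)\ne c^{(t+1)}(v)$, and let $f$ be a function of $c^{(t)}$. Then
$$(Af)(u)-(Af)(v)=\sum_e\kappa_e f(e),\tag{1}$$
where $e$ ranges over at most $2\Delta+2$ distinct colors. The coefficients do not depend on $f$, and **some $|\kappa_e|$ is at least $1/2$**. If $c^{(t)}(u)\ne c^{(t)}(v)$, this holds because the coefficient of $c^{(t)}(u)$ lies in $\frac32+\mathbb Z$. Otherwise the neighbor multisets differ, and some coefficient is a nonzero integer.

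### A.2 The Two Graphs

Put $k=T-1$ and $\lambda=\Delta-8$. For $0\le\ell\le k$, the *level* $V_\ell$ consists of the eight nodes
$$(\ell,i,j,s),\qquad i,j\in\{\pm1\},\quad s\in\{1,2\}.$$
The *parity* of such a node is $ij$. Both graphs contain the following edges.

- For $\ell\ge1$, the node $(\ell,i,j,s)$ is adjacent to the two nodes $(\ell-1,\cdot,\cdot,1)$ of parity $i$ and to the two nodes $(\ell-1,\cdot,\cdot,2)$ of parity $j$.
- Each level $V_\ell$ is completely joined to its own clique $Q_\ell$ of $\lambda$ further nodes.

The nodes of $V_0$ with parity $-1$ have label 2. All other nodes have label 1.

The graphs differ only in a matching on $V_k$. The node $(k,i,j,1)$ is joined to $(k,i,j,2)$ in $G$, and to $(k,i,-j,2)$ in $H$. Both graphs are connected, have $T\Delta$ nodes and have maximum degree $\Delta$.

**Lemma A.1.** In both graphs, $c^{(t)}$ is constant on $V_\ell$ whenever $t<\ell$, and nodes of $V_\ell$ with different parities have different colors $c^{(\ell)}$. WL separates $G$ and $H$ in $T$ rounds.

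*Proof.* All nodes of a level are adjacent to the same clique and have equally many neighbors in each level. The first claim follows by induction on $t$.

The second claim holds for $\ell=0$. Assume it for $\ell$. By the first claim, the multiset of colors $c^{(\ell)}$ of the neighbors outside $V_\ell$ is the same for all nodes of $V_{\ell+1}$. Hence the color $c^{(\ell+1)}$ of $(\ell+1,i,j,s)$ determines its number of neighbors of parity $+1$ in $V_\ell$. This number is $2+i+j$, which equals 2 exactly when $ij=-1$.

Since $c^{(t)}$ is constant on $V_k$ for $t<k$, every node has the same color $c^{(k)}$ in $G$ as in $H$. The matching joins equal parities in $G$ and opposite parities in $H$, and all other edges agree. So the multisets of unordered color pairs $\{c^{(k)}(u),c^{(k)}(v)\}$ over the edges $uv$ differ. These multisets are determined by the multisets of colors $c^{(k+1)}$, which must therefore differ too. ∎

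From now on we compute on $G$. For a scalar or vector valued function $f$ on the nodes, a *difference in $V_\ell$* is a functional $f\mapsto f(u)-f(v)$ with $u,v\in V_\ell$. Define also
$$P_{\ell,s}f=\sum_{i,j}ij\,f(\ell,i,j,s).$$
Let $\mathcal T_0$ be the set of differences in all levels. For $1\le\ell\le k$, let $\mathcal T_\ell$ consist of $P_{\ell-1,1}$, $P_{\ell-1,2}$ and the differences in $V_\ell,\dots,V_k$.

Each of these functionals $\varphi$ is a sum of at most two members of $\mathcal T_0$. In particular, $\varphi(Wf+b)=W\varphi f$.

A scalar function $z$ *splits* $V_\ell$ if $\min_{V_\ell}z\le0\le\max_{V_\ell}z$. Its *spread* on $V_\ell$ is $\omega=\max_{V_\ell}z-\min_{V_\ell}z$.

**Lemma A.2.**

(a) For $\varphi\in\mathcal T_\ell$, the functional $\varphi\circ A$ is a linear combination of members of $\mathcal T_\ell$ whose absolute coefficients sum to at most 10.

(b) For scalar $z$ with spread $\omega$ on $V_\ell$,
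$$|P_{\ell,s}\sigma(z)|\le|P_{\ell,s}z|+2\omega\,\mathbf 1[z\text{ splits }V_\ell].$$

(c) If no preactivation splits $V_{k-1}$ with positive spread, the network confuses $G$ and $H$. If no preactivation splits $V_{k-1}$ at all, so does every network with sufficiently close parameters. With the identity activation, every network confuses $G$ and $H$.

*Proof.* (a) The contribution of the clique always cancels, and the self term contributes $\frac32\varphi$. For $p\ge1$, the sum of $f$ over the neighbors of $(p,i,j,s)$ in $V_{p-1}$ is
$$\tfrac12\Big(\sum_{u\in V_{p-1}}f(u)+i\,P_{p-1,1}f+j\,P_{p-1,2}f\Big).\tag{2}$$

Suppose $\varphi$ is a difference in $V_p$ with $p\ge\ell$. The neighbors in $V_{p+1}$, or the matching if $p=k$, contribute at most four differences. If $p>\ell$, the neighbors in $V_{p-1}$ contribute four more. If $p=\ell\ge1$, then by (2) they contribute $P_{\ell-1,1}$ and $P_{\ell-1,2}$ with coefficients in $\{0,\pm1\}$.

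Suppose $\varphi=P_{\ell-1,s}$. The contribution of $V_{\ell-2}$, if present, vanishes by (2), because $ij$, $i^2j$ and $ij^2$ each sum to zero over $i,j\in\{\pm1\}$. The neighbors in $V_\ell$ contribute eight terms of each sign, which form eight differences.

In every case the total is at most $\frac32+8$.

(b) If $z$ does not split $V_\ell$, then $\sigma(z)=z$ throughout $V_\ell$ or $\sigma(z)=0$ throughout $V_\ell$. In all cases, $P_{\ell,s}\sigma(z)$ is a sum of two differences, each of size at most $\omega$.

(c) All members of $\mathcal T_k$ vanish on $h^{(0)}$. This property is preserved by affine maps, by $A$ because of (a), and by the activations because of (b). For the identity activation the last step is trivial. Hence every $h^{(t)}$ is constant on $V_k$. By induction on $t$, changing the matching on $V_k$ changes no embedding. Finally, the absence of splitting is an open condition on the parameters. ∎

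### A.3 Proof of Theorem 3.3

Number the ReLU layers $r=1,\dots,qL$. Let $X^r$ be the input of layer $r$ and $Y^r$ its output. Thus $X^1=Ah^{(0)}$. Further, $X^{r+1}=AY^r$ if $q$ divides $r$, and $X^{r+1}=Y^r$ otherwise. Let $\mathcal F_r$ be generated by the layers before $r$ and the masks of layer $r$.

Put $K=\lambda^{1/(2q)}$. By the choice of $\Delta_0$, we may assume that $K$ exceeds any given constant.

**Step 1: the features are large.** Put $s_r=(c_0K^2)^r$ for a small constant $c_0$. For $r\ge2$, let $\mathcal S_r\in\mathcal F_r$ be the event that
$$|M\odot X^r_v|\ge s_r$$
for all nodes $v$ and all row masks $M$ of layer $r$. Let $\mathcal S_1$ be the sure event. We claim that all $\mathcal S_r$ hold, except with probability $CnLe^{-cm}$.

We prove this with $s_r$ replaced by $s'_r=c_0^r\lambda^{\lceil r/q\rceil}\ge s_r$. The nodes of a clique have equal features, all features are nonnegative, and every closed neighborhood contains a whole clique. In particular, $|X^1_v|\ge\lambda/\sqrt a\ge s'_1$.

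Suppose $|X_v^r|\ge s'_r$ for all $v$. By (P2), the symmetry of the biases and Chernoff's bound, each $Y^r_v$ has at least $cm$ coordinates of size at least $cs'_r$, except with probability $ne^{-cm}$. The same then holds for each $X^{r+1}_v$, with an extra factor $\lambda$ in the size if $q$ divides $r$.

A row mask of layer $r+1$ retains at least a $(1-\rho)/2$ fraction of these coordinates, except with probability $e^{-cm}$. For small $c_0$ this gives $|X^{r+1}_v|\ge|M\odot X^{r+1}_v|\ge s'_{r+1}$. A union bound over rows, nodes and layers proves the claim.

**Step 2: one unit.** For $0<\delta\le1$, define
$$\psi(\delta)=\sqrt\delta\,\log(e/\delta).$$
This function satisfies $\psi(\delta\delta')\le\psi(\delta)\psi(\delta')$.

Fix $r\ge2$ and condition on $\mathcal F_r$. Suppose that $\mathcal S_r$ holds, that $|X^r_u-X^r_v|\le d$ for all $u,v\in V_\ell$, and that $\delta=d/s_r\le1$. Let $z$ be one preactivation of layer $r$, let $\omega$ be its spread on $V_\ell$, and let $I$ indicate that it splits $V_\ell$. Then
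$$\mathbb E[I\mid\mathcal F_r]\le C\psi(\delta),\qquad \mathbb E[\omega^2I\mid\mathcal F_r]\le Cd^2\psi(\delta)^2.\tag{3}$$

To prove (3), take $R=C\sqrt{\log(e/\delta)}$. By (P1), the event $\omega>Rd$ has probability at most $\delta$ and contributes at most $d^2\delta$ to the expectation of $\omega^2$. If instead $\omega\le Rd$ and $I=1$, then $|z(v_0)|\le Rd$ for a fixed node $v_0\in V_\ell$. By (P3) and the independence of the bias, this has probability at most $CR\delta$. The two expectations are therefore at most $CR\delta$ and $CR^3d^2\delta$, which gives (3).

**Step 3: the exponent compounds.** For $2\le\ell\le k-1$, put
$$\delta_\ell=K^{-((3/2)^\ell+\ell)/20},\qquad \varepsilon_\ell=2^{-\ell}K^{-1/2}\delta_\ell.$$
Let $\mathcal O_r$ be the event that
$$|X_u^r-X_v^r|\le\delta_\ell(2K)^r\quad\text{for all }2\le\ell\le k-1\text{ and }u,v\in V_\ell.$$
Let $\mathcal E_r=\bigcap_{r'\le r}(\mathcal O_{r'}\cap\mathcal S_{r'})\in\mathcal F_r$, and let $\mathcal E_0$ be the sure event. Define
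$$e_\ell(r)=\max_{\varphi\in\mathcal T_\ell}\Big(\mathbb E\big[|\varphi X^r|^2\,\mathbf 1_{\mathcal E_{r-1}}\big]\Big)^{1/2}.$$
We claim that
$$e_\ell(r)\le\varepsilon_\ell K^r\qquad(2\le\ell\le k-1).\tag{4}$$

By Lemma A.2(a), (P1) and the Lipschitz property of $\sigma$, we have $e_0(r)\le C^r$. Hence $e_2(r)\le2C^r\le(2C/K)K^r$. Since $\varepsilon_2=K^{-57/80}/4$, this proves (4) for $\ell=2$.

Now let $2\le\ell\le k-2$. Put $\eta=2/(c_0K)$. For large $K$ we have $\eta\le1$ and $\psi(\eta)\le1/2$. On $\mathcal E_r$ with $r\ge2$, Step 2 applies to $V_\ell$ with
$$d=\delta_\ell(2K)^r,\qquad\delta=\delta_\ell\eta^r,\qquad d\,\psi(\delta)\le\delta_\ell\psi(\delta_\ell)K^r.$$
For $r=1$, the spread on $V_\ell$ is zero by Lemma A.1.

Apply Lemma A.2(b) coordinatewise to $P_{\ell,1}$ and $P_{\ell,2}$, and the Lipschitz property to the other members of $\mathcal T_{\ell+1}$. Then (P1), (3), Lemma A.2(a) and Minkowski's inequality give
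$$e_{\ell+1}(r+1)\le C\,e_{\ell+1}(r)+C\,\delta_\ell\psi(\delta_\ell)K^r,\qquad e_{\ell+1}(1)=0.$$
For $K\ge2C$, induction on $r$ yields
$$e_{\ell+1}(r)\le\frac{2C}{K}\,\delta_\ell\psi(\delta_\ell)K^r.$$
We have $\log(e/\delta_\ell)\le2^\ell\log K$, and we may assume $K^{1/40}\ge4$. Therefore
$$\frac{\delta_\ell\psi(\delta_\ell)}{\delta_{\ell+1}}=K^{-(\ell-2)/40}\log(e/\delta_\ell)\le16\cdot2^{-\ell}\log K.$$
This proves (4) for $\ell+1$ as soon as $64C\log K\le\sqrt K$. None of these conditions on $K$ depends on $\ell$, $r$ or $m$.

Each level contains 28 pairs of nodes. By (4) and Markov's inequality,
$$\sum_r\Pr(\mathcal E_{r-1}\setminus\mathcal O_r)\le\sum_{r,\ell}28\cdot4^{-r-\ell}K^{-1}\le C/K.\tag{5}$$

**Step 4: the signal vanishes.** The preactivations of layer 1 are constant on $V_{k-1}$ and almost surely nonzero. For $r\ge2$, (3) shows that
$$\Pr(\mathcal E_r\text{ holds and some unit of layer }r\text{ splits }V_{k-1})\le Cm\,\psi(\delta_{k-1})\,2^{-r}.$$
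Combining this with Step 1 and (5), the probability that any unit splits $V_{k-1}$ is at most
$$C/K+Cm\,\psi(\delta_{T-2})+CnLe^{-cm}.$$
For $\Delta\ge\Delta_0$, we have $C/K\le\Delta^{-c}$ and $C\psi(\delta_{T-2})\le\Delta^{-c(3/2)^T}$. Lemmas A.1 and A.2(c) complete the proof. ∎

### A.4 Proof of Theorem 3.2(b)

Let $N_t$ be the number of colors $c^{(t)}$ that occur in $\mathcal G_\Delta$. Then $N_{t+1}+1\le(N_t+1)^{\Delta+1}$, so $\log N_T\le(\Delta+1)^T\log(a+1)$. For a large constant $C_1$, define
$$S_t=\Delta^{C_1t},\qquad\gamma_1=1/S_1,\qquad\gamma_{t+1}=\gamma_t^{3/2}S_t^{-6}.$$
Since $\sum_t t(2/3)^t$ converges, $\log(1/\gamma_t)\le C(3/2)^t\log\Delta$. If the constant in the theorem is large enough, we therefore have
$$m\ge(S_T/\gamma_T)^{20},\qquad m^{1/4}\ge T+\log N_T.$$

We prove the following statement by induction on $t$:

> $(*_t)$ The inputs of $\mathrm{MLP}^{(t)}$ for different colors $c^{(t)}$ are at distance at least $\gamma_t$ in the norm $|\cdot|$.

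Statement $(*_1)$ follows from (1). We expose the layers in order and impose the events in Steps 1 to 3 for all colors or pairs of colors. There are at most $3qTN_T^2$ such events. Each fails with conditional probability at most $Cme^{-c\sqrt m}$. The total failure probability is thus at most $1/m$.

**Step 1: sizes.** Suppose a layer has input $x$ with $|x|\le S$, where $S\ge1$. Its preactivations are independent and have sub-Gaussian norm at most $CS$. By Bernstein's inequality and a union bound, its output $y$ satisfies $|y|\le CS$ and $\|y\|_\infty\le CSm^{1/4}$ with the required probability. Aggregation increases norms by a factor of at most $\Delta+2$. So every layer output $y$ in round $t$ satisfies
$$|y|\le S_t,\qquad\|y\|_\infty\le S_tm^{1/4}.$$

**Step 2: distances.** Fix inputs $x,x'$ and put $z=w\cdot x+b$ and $z'=w\cdot x'+b$. By (P2), $|z-z'|\ge c|x-x'|$ with probability at least $c$. Since $\sigma(z)-\sigma(-z)=z$, one of
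$$|\sigma(z)-\sigma(z')|\quad\text{and}\quad|\sigma(-z)-\sigma(-z')|$$
is at least $|z-z'|/2$. These two quantities have the same distribution. By Chernoff's bound, the two layer outputs are at distance at least $c|x-x'|$, except with probability $e^{-cm}$.

**Step 3: sums.** Assume $(*_t)$ with $t<T$, and write $S=S_t$. Fix two different colors $c^{(t+1)}$, with coefficients $\kappa_1,\dots,\kappa_p$ as in (1). We may assume $|\kappa_1|\ge1/2$, and we have $p\le2\Delta+2\le S$.

Let $x_1,\dots,x_p$ be the corresponding inputs of the last layer of round $t$. Since $q\ge2$, they lie in $\mathbb R^m$ and satisfy the bounds of Step 1. By Step 2, their pairwise distances are at least $\gamma=c^{q-1}\gamma_t$. Put $g=\gamma/S^3$. Then $g\le\beta/2$ and $m^{1/4}\ge S^4/\gamma$.

Consider one unit $(w,b)$ of this layer. First,
$$\Pr(|w\cdot x_1|\le\beta/2)\ge c/S.$$
If $\alpha|x_1|\le\beta/4$, this follows from Chebyshev's inequality. Otherwise it follows from (P4), whose error term is at most $CSm^{-1/4}\le C/S^3$. Second, for $i>1$, (P4) gives
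$$\Pr(|w\cdot(x_i-x_1)|\le g)\le\frac{Cg}{\gamma}+\frac{CS}{\gamma m^{1/4}}\le\frac{C}{S^3}.$$
As $S$ is large, with probability at least $c/S$ we have both $|w\cdot x_1|\le\beta/2$ and $|w\cdot(x_i-x_1)|>g$ for all $i>1$.

Fix such a $w$, and consider
$$F(b)=\sum_i\kappa_i\,\sigma(w\cdot x_i+b)$$
on the interval of radius $g$ around $-w\cdot x_1$. This interval lies in $[-\beta,\beta]$. The function $F$ is affine on each half of it, and the two slopes differ by $|\kappa_1|\ge1/2$. So on one half the slope has absolute value at least $1/4$. On that half, $|F|\ge g/16$ on a set of length at least $g/2$. The lower bound on the density of $\nu$ now gives
$$\Pr_{w,b}\big(|F(b)|\ge g/16\big)\ge cg/S.$$

The $m$ units are independent, and $mg/S\ge\sqrt m$. By Chernoff's bound, at least $cmg/S$ of them satisfy $|F(b)|\ge g/16$, except with probability $e^{-c\sqrt m}$. By (1), the two inputs of round $t+1$ are then at distance at least
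$$\frac g{16}\sqrt{cg/S}\ \ge\ c\,\gamma_t^{3/2}S^{-5}\ \ge\ \gamma_{t+1}.$$
This proves $(*_{t+1})$.

Finally, $(*_T)$ and Step 2 show that different colors $c^{(T)}$ receive different embeddings. ∎

### A.5 Proof of Theorem 3.4

**Part (a): a family of hash functions.** Put $F=4n^2T$ and $R=(2n+1)F$. A *channel* consists of maps $\pi_0:[a]\to[F]$ and $\pi_1,\dots,\pi_{T-1}:[R]\to[F]$. On a graph with at most $n$ nodes, it computes
$$y_0(v)=c^{(0)}(v),\qquad y_t=2A(\pi_{t-1}\circ y_{t-1}).$$
For $t\ge1$, the value $y_t(v)$ lies in $[R]$ and is a function of $c^{(t)}(v)$. Call the channel *good* for two graphs if, for each $t\le T$, different colors $c^{(t)}$ in their disjoint union have different values $y_t$.

Choose the maps independently and uniformly at random. If the channel is good up to round $t-1$, then the values $\pi_{t-1}(y_{t-1})$ of the different colors are independent and uniform. By (1), two given different colors collide in round $t$ with probability at most $1/F$. So the channel is good with probability at least $1-2n^2T/F=1/2$.

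There are at most $2^{Cn^2}$ pairs of graphs. Hence there is a list of $J=O(n^2)$ channels that contains a good channel for every pair. Fix such a list.

**Part (a): realization by pruning.** Put $p=JR$ and $\theta=\beta/(4aR)$. In the first layer of each MLP, reserve disjoint blocks of units $(i,+)$ and $(i,-)$ for each channel and each $i\in[R]$. In every other layer, reserve one block $i$ for each channel and each $i\in[R]$. Each block has $D=\lceil p^{C_2}\sqrt m\rceil$ units, for a constant $C_2$ chosen below. The blocks fit when $m\ge(nT)^C$.

We *select* some units in each block, and keep only the weights specified below. We arrange that, in round $t$ and on every graph with at most $n$ nodes:

1. A selected unit of block $(i,\pm)$ has preactivation within $\theta/4$ of $\theta\big(\pm(y_t-i)-\frac12\big)$.
2. A selected unit of block $i$ outputs exactly $\zeta\,\mathbf 1[y_t=i]$, where the amplitude $\zeta\in[\beta/2,\beta]$ depends only on the unit.

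Each selection rule below accepts units independently with probability at least $p^{-C_3}$, where $C_3$ does not depend on $C_2$. The selection in a layer is independent of the weights of the next layer. By Chernoff's bound and a union bound, the following therefore holds with probability at least $1-1/m$. Every block has at least $Dp^{-C_3}/2$ selected units. Moreover, every unit of the next layer has, from the selected units of each block, at least $cp^{C_2-C_3}\sqrt m$ weights in $[\beta/2,\beta]/\sqrt m$ and at least as many in $-[\beta/2,\beta]/\sqrt m$.

Suppose a block satisfies property 2 and $C_2$ is large. Then a unit of the next layer can approximate any number in $[-2,2]$ within $1/\sqrt m$ by a sum $\sum_jw_j\zeta_j$ over selected units of that block. To do so, keep weights of the appropriate sign, one at a time, until the sum passes the target. We call this *greedy summation*.

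*First layer of a round.* Select the units of block $(i,\pm)$ whose bias is within $\theta/8$ of $\theta(\mp i-\frac12)$. We have
$$\pm\theta y_t=\sum_{i'}\big(\pm2\theta\,\pi_{t-1}(i')\big)\,A\mathbf 1[y_{t-1}=i'].$$
At each node, the nonnegative numbers $A\mathbf 1[y_{t-1}=i']$ sum to at most $2n$. So property 1 holds if each coefficient is realized within $\theta/(16n)$. For $t>1$, greedy summation achieves this. For $t=1$, we keep all $a$ incoming weights and select only those units whose weights already have this accuracy. All target intervals for $b$ and $\xi$ lie in $[-\beta,\beta]$ and have length at least $p^{-C}$. Since $a$ is constant, the acceptance probability is at least $p^{-C_3}$.

*Second layer.* Select the units of block $i$ with bias in $[\beta/2,\beta]$. Keep their weights in $-[\beta/2,\beta]/\sqrt m$ from the selected units of blocks $(i,+)$ and $(i,-)$. If $y_t=i$, all these inputs vanish, and the output equals the bias. Otherwise, all selected units of one of the two blocks output at least $\theta/4$. The preactivation is then at most $\beta-c\theta p^{C_2-C_3}$, which is negative for large $C_2$. This gives property 2 exactly, so errors do not accumulate across rounds.

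*Later layers.* Select the units with bias $b\in[-\beta,0]$. Use greedy summation over block $i$ of the previous layer to approximate $\frac34\beta-b$ within $\beta/4$. This preserves property 2.

Two nodes with different colors $c^{(T)}$ have different values $y_T$ in some channel. So some output coordinate is zero at one node and at least $\beta/2$ at the other. Each layer keeps at most $(2pD)^2\le(nT)^Cm$ weights.

**Part (b): existence.** The color and the embedding of a node after $T$ rounds depend only on the ball of radius $T$ around it. This ball has at most $\Delta^{T+1}$ nodes. Apply part (a) with $n=\Delta^{T+1}$.

**Part (b): impossibility.** Put $d=\Delta-1\ge12$. Let $U_j$ be the number of isomorphism types of complete $d$-ary rooted trees of height $j$, with leaf labels in $\{1,2\}$ and label 1 elsewhere. Then
$$U_1=d+1,\qquad U_2=\binom{2d}{d}\ge d^22^d,\qquad U_{j+1}=\binom{U_j+d-1}{d}\ge(U_j/d)^d.$$
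By induction, $U_j\ge d^22^{d^{j-1}}$ for $j\ge2$. Put $Q=2^{qm}$. If $3qm\le d^{T-3}$, then $U_{T-2}>Q^3$.

Consider trees in which a root $o$ has two children, each of which carries two such subtrees of height $T-2$. All inner nodes have label 1. These trees lie in $\mathcal G_\Delta$ and differ only in their leaf labels, which are at distance $T$ from $o$.

For a node at height $j$, the color $c^{(j)}$ determines the type of the subtree below it. This follows by induction, since the colors $c^{(j-1)}$ of the node and of its parent do not depend on the leaf labels.

Let $u$ be a child of $o$ with subtrees of types $\tau_1$ and $\tau_2$. After $T-2$ rounds, the embeddings of $u$ and $o$ do not depend on any leaf label. The embedding of each child of $u$ depends only on its own subtree. Hence
$$h_u^{(T-1)}=\mathrm{MLP}^{(T-1)}\big(x_0+f(\tau_1)+f(\tau_2)\big)$$
for a fixed vector $x_0$ and a fixed function $f$.

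Assign to $(\tau_1,\tau_2)$ the activation pattern of this MLP. There are at most $Q$ patterns. Fix $Q+1$ values of $\tau_1$. For each $\tau_2$, two of them give the same pattern. There are at most $Q\binom{Q+1}{2}\le Q^3$ choices of such a pair and pattern. So there are $\tau_1\ne\tau_1'$ and $\tau_2\ne\tau_2'$ for which all four combinations give the same pattern.

The MLP is affine on inputs with a common pattern. Consider the tree whose two children carry $(\tau_1,\tau_2)$ and $(\tau_1',\tau_2')$, and the tree whose two children carry $(\tau_1,\tau_2')$ and $(\tau_1',\tau_2)$. The sum of $h^{(T-1)}$ over the two children is the same in both trees, and so is $h_o^{(T-1)}$. Thus $h_o^{(T)}$ is the same. The two rooted trees are not isomorphic, so $c^{(T)}(o)$ differs. ∎

### A.6 Proofs of Theorem 3.2(a) and Corollary 3.5

If $m\le(\Delta-1)^{T-3}/(3q)$, the network is never expressive, by Theorem 3.4(b). Otherwise, apply Theorem 3.3 with $L=T$. Its last error term is $CT^2\Delta e^{-cm}$, which is at most $1/\Delta$ for all $T\ge4$ once $\Delta\ge\Delta_0$. The middle term is at most $\Delta^{-c}$ if the constant in Theorem 3.2(a) is small enough.

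Some node has different colors $c^{(T)}$ in $G$ and $H$. So a network that confuses them is not expressive. This proves Theorem 3.2(a).

For the corollary, fix $\Delta$ so that the first error term in Theorem 3.3 is at most $0.001$. Take $T=\lfloor n/\Delta\rfloor$ and $L=n$. The other two terms tend to zero uniformly over the stated range of $m$. Since $c^{(n)}$ refines $c^{(T)}$, confusion again rules out expressivity. The ticket exists by Theorem 3.4(a). The last claim is Theorem 3.2(b) with $\Delta=T=n$, because $n^{C(3/2)^n}\le2^{2^n}$ for large $n$. ∎

### A.7 Proof of Theorem 3.6

(a) Put $\chi=10B^q/\Delta\le1/2$. By Lemma A.2(a) with $\ell=0$, the preactivation vectors of two nodes in the same level are at Euclidean distance at most $\sqrt2\chi^t$ throughout round $t$. By Lemma A.1, they coincide on $V_{k-1}$ when $t<k-1=T-2$.

Fix a training step and a unit in round $t$. Condition on the parameters before the noise is added, and on the noise of all other units in this step. The unit splits $V_{k-1}$ only if its bias falls in a fixed interval whose length is the spread. This has probability zero for $t<T-2$, and at most $\chi^t/s$ otherwise. Sum over the $qm$ units of each round, over the rounds and over the $N$ steps. Then apply Lemma A.2(c).

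(b) Let $D_\ell(f)=\max_{\varphi\in\mathcal T_\ell}\|\varphi f\|_2$. Put $d_0=d_1=30/\Delta$ and $d_{\ell+1}=d_\ell^2$ for $\ell\ge1$. By Lemma A.2(a), the first aggregate $Ah^{(0)}/\Delta$ has $D_0\le15/\Delta$, $D_1\le30/\Delta$ and $D_\ell=0$ for $\ell\ge2$. So it satisfies $D_\ell\le d_\ell$ for all $\ell$.

Expand $\sigma$ coordinatewise around one of the four nodes that occur in $P_{\ell-1,s}$. Taylor's theorem and the inequality $\|y\odot y\|_2\le\|y\|_2^2$ give
$$D_\ell(\sigma(z))\le D_\ell(z)+\tfrac32D_{\ell-1}(z)^2\qquad(\ell\ge1).$$
Also $D_0(\sigma(z))\le D_0(z)$. Hence, if the input of a layer satisfies $D_\ell\le\Gamma d_\ell$ for all $\ell$, with $\Gamma\ge1$, its output satisfies $D_\ell\le3B^2\Gamma^2d_\ell$ for all $\ell$.

Let $\Lambda$ be the result of applying $\Gamma\mapsto3B^2\Gamma^2$ to the value 1 a total of $q$ times. After one MLP we have $D_\ell\le\Lambda d_\ell$. The next aggregation multiplies these bounds by at most $10/\Delta\le1/\Lambda$, so the argument repeats in every round. Therefore
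$$D_k(h^{(t)})\le\Lambda d_k=\Lambda(30/\Delta)^{2^{T-2}}\quad\text{for all }t.$$
Take $u,v\in V_k$ of different parities. By Lemma A.1, they have different colors $c^{(T)}$. ∎
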